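# The Price of Linear Programming in the Construction of DC Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex-concave procedure (CCCP) needs its objective written as a difference of convex functions, and its guarantees improve when the two parts have less curvature. Linear programs (LPs) are a cheap substitute for the semidefinite programs that find such decompositions. We determine the cost of this substitution over all LP formulations. For quadratic potentials in $n$ variables, the best LP with $N$ inequalities loses a factor $\Theta(n/\log N)$ in the trace of the Hessian, and a factor $\Theta(\sqrt{n/\log N})$ in the smoothness constant. We also obtain the tight tradeoff for dense random potentials of every fixed degree. The same arguments show that every constant-factor polyhedral approximation of the positive semidefinite cone has extension complexity $\exp(\Omega(n))$, whether accuracy is measured by dilation or by Gaussian width. This is optimal, and improves the earlier bounds $\exp(\Omega(n^{1/2}))$ and $\exp(\Omega(n^{1/3}))$.

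## 1 INTRODUCTION

Inference in a continuous Markov random field (MRF) often amounts to minimizing a nonconvex polynomial. The CCCP (Yuille and Rangarajan, 2003) is an effective method for this task, once a DC decomposition (dcd) of the polynomial is available. Wang et al. (2014) find one by semidefinite programming (SDP). Ahmadi and Hall (2018) show that the choice of dcd matters, and select one of small curvature.

Murti, Kashyap and Bhattacharyya (2024) avoid the SDP by combining Handelman's theorem with diagonal dominance. Their LP, DD-Local, is much cheaper to solve, but in their experiments its dcds need more CCCP iterations. This raises a basic question. Is the loss caused by diagonal dominance, or must every LP suffer it?

The question is closely tied to the approximation of the positive semidefinite (PSD) cone by projections of polyhedra. For constant accuracy, $\exp(O(n))$ inequalities suffice. The best lower bounds known to us are $\exp(\Omega(n^{1/2}))$ for dilation and $\exp(\Omega(n^{1/3}))$ for Gaussian width (Fawzi, 2021; Song and Parrilo, 2023). We close both gaps and answer the question for dcds. Our contributions are as follows.

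1. Theorem 2 shows that a formulation with $N$ semidefinite constraints of order $k$ loses a factor $\Omega(n/(k+\log N))$ in the trace objective. This includes LPs and second-order cone programs.

2. Theorem 3, our main technical result, is a dimension-free inequality for nonnegative factorizations in Gaussian space. It saves a full power of $\log N$ over the usual hypercontractive estimate.

3. Theorem 4 applies it to random MRFs of degree $d$ on an arbitrary set of cliques. No LP improves on plain diagonal dominance by more than a factor $O_d((\log N)^{(d-1)/2})$. Corollary 1 shows that the CCCP itself slows down.

4. Theorem 5 gives an explicit LP, Block-DD, that matches the bounds for quadratics and for dense random MRFs. Theorem 6 states the resulting tradeoffs.

5. Theorem 7 gives the optimal lower bound $\exp(\Omega(n))$ for approximating the PSD cone, in both senses.

## 2 NOTATION

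We write $[n]=\{1,\dots,n\}$, $\Gamma=[-1,1]^n$, and $H_f(x)$ for the Hessian of $f$. For a set $\alpha$ of indices, $x^\alpha=\prod_{i\in\alpha}x_i$ and $\partial^\alpha=\prod_{i\in\alpha}\partial_i$. The Euclidean, operator and nuclear norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$. A symmetric matrix $A$ has positive and negative parts $A_+,A_-\succeq0$.

The standard Gaussian measure, in any dimension, is $\gamma$. Expectations, inner products of functions and the norms $\|\cdot\|_s$ refer to it. We write $F\otimes G$ for the function $F(z)G(y)$. Logarithms are natural. The positive constants $c,C$ are absolute, apart from the dependence shown in subscripts.

## 3 BACKGROUND

This section defines the constructions that we study and states the tools that we use. Earlier work is discussed in Appendix A.

### 3.1 DC Decompositions and Their Curvature

An MRF on $\Gamma$ has density proportional to $e^{-f}$, where the potential $f$ is a sum of terms indexed by cliques. Given $f=g-h$ with $g,h$ convex, the CCCP moves from $x$ to a minimizer of $g(\cdot)-\langle\nabla h(x),\cdot\rangle$ over $\Gamma$.

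**Definition 1.** *A polynomial $h$ is a dcd of $f$ if $h$ and $g=f+h$ are convex on $\Gamma$. Its trace and its smoothness are*

$$T(f,h)=\max_{x\in\Gamma}\operatorname{Tr}\big(H_g(x)+H_h(x)\big),\qquad M(f,h)=\max_{x\in\Gamma}\|H_g(x)+H_h(x)\|.$$

Murti et al. minimize the largest trace of $H_h$. They use it as a proxy for the smoothness constant of $g$, which enters the convergence bound of Khamaru and Wainwright (2018). We use $H_g+H_h$ so that ratios remain meaningful for convex $f$. If $f$ is quadratic with Hessian $A$, the least values of $T$ and $M$ are $\|A\|_*$ and $\|A\|$. Both are attained by $h=\frac12x^\top A_-x$.

### 3.2 Conic Constructions of DC Decompositions

An *$(N,k)$-system* consists of any number of linear equations and $N$ constraints $L_j(a)\succeq0$. Each $L_j$ is an affine map into the symmetric matrices of some order at most $k$.

**Definition 2.** *An $(N,k)$-construction is an $(N,k)$-system in the coefficients of two polynomials $f,h$ and any auxiliary variables, such that $h$ is a dcd of $f$ at every feasible point. It offers $h$ for $f$ if $(f,h)$ extends to a feasible point. When $k=1$, we call it an LP-based construction with $N$ inequalities.*

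The degree of $h$ is arbitrary, and we credit a construction with the best dcd that it offers. DD-Local is LP-based at every Handelman degree. As is usual for extended formulations, the system is fixed before the coefficients of $f$ are known, although it may depend on the cliques. Schemes that adapt their basis to the instance (Ahmadi and Hall, 2017) are not covered.

A construction has *trace ratio* $\rho$ if it offers, for every quadratic form $f$, a dcd with $T(f,h)\le\rho\|H_f\|_*$. It has *smoothness ratio* $\rho$ if it always offers one with $M(f,h)\le\rho\|H_f\|$. An SDP with two constraints of order $n$ has both ratios equal to one.

An *$(N,k)$-factorization* of a function $S$ is an identity $S(z,y)=\sum_{j=1}^N\operatorname{Tr}\big(F_j(z)G_j(y)\big)$, with Borel PSD-valued maps of order at most $k$. The next lemma is the standard link between systems and factorizations (Yannakakis, 1991; Gouveia et al., 2013).

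**Lemma 1.** *Let $a_y$ be a Borel family of feasible points of an $(N,k)$-system. Let $\ell_z$ be a Borel family of affine functions that are nonnegative on its feasible set. Then $\ell_z(a_y)$ has an $(N+1,k)$-factorization.*

### 3.3 Inequalities in Gaussian Space

The Ornstein–Uhlenbeck semigroup is $U_tF(z)=\mathbb E_\xi F(e^{-t}z+\sqrt{1-e^{-2t}}\,\xi)$. It is self-adjoint and multiplies Hermite polynomials of degree $j$ by $e^{-jt}$. Gaussian integration by parts gives

$$\partial^\alpha U_tF(z)=(e^{2t}-1)^{-|\alpha|/2}\,\mathbb E_\xi\Big[\xi^\alpha F\big(e^{-t}z+\sqrt{1-e^{-2t}}\,\xi\big)\Big].\tag{1}$$

**Theorem 1 (Nelson, 1973; Beckner, 1975; Maurey, 1991).** *The following hold in every dimension.*

*(a) If $\xi,\zeta$ are jointly Gaussian standard vectors with $\mathbb E\,\xi\zeta^\top=rI$ and $0\le r\le1$, then $\mathbb P[\xi\in X,\zeta\in Y]\le(\gamma(X)\gamma(Y))^{1/(1+r)}$. Polynomials $F$ of degree $p$ satisfy $\|F\|_4\le3^{p/2}\|F\|_2$.*

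*(b) Let $0<\eta\le1$ and $s=1+\eta^2$. The operator that multiplies Hermite polynomials of degree $j$ by $(\mathrm i\eta)^j$ is a contraction from $L^s$ to $L^{s/(s-1)}$.*

*(c) Every Borel set $\Omega$ satisfies $\mathbb E\exp(\operatorname{dist}(y,\Omega)^2/4)\le1/\gamma(\Omega)$.*

## 4 LOWER BOUNDS FOR THE TRACE OBJECTIVE

In this section, we show that the convex potentials $\frac12\langle y,x\rangle^2$ already defeat every small construction. Complete proofs of all our results are in Appendix B.

We first record a polyhedral approximation of small PSD blocks. Let $K_r$ be the cone generated by the matrices $zz^\top$ with $z\in\mathbb Z^r$ and $|z|^2\le4r$.

**Lemma 2.** *The cone $K_r$ has at most $10^r$ generators. It contains $B+\tau I$ whenever $B\succeq0$ and $\tau\ge\operatorname{Tr}B/(4r)$.*

**Theorem 2.** *Suppose that $P_y\succeq yy^\top$ and $\operatorname{Tr}P_y\le\rho|y|^2$ for all $y\in\mathbb R^n$. If $u^\top P_yu$ has an $(N,k)$-factorization, then*

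$$\log N+k\log10\ \ge\ \frac{n}{15\rho}.$$

*Consequently, the trace ratio of every $(N,k)$-construction is at least $cn/(k+\log N)$.*

*Proof Sketch.* We evaluate $u^\top P_yu$ as if $u$ and $y$ had the imaginary correlation $\mathrm i\eta$. The result is at most $2\rho n-\eta^2n^2$. Theorem 1(b) and Lemma 2 bound its modulus by $C(10^kN)^{\eta^2}\rho n$. ∎

## 5 LOWER BOUNDS FOR RANDOM MARKOV RANDOM FIELDS

Theorem 2 uses special potentials, and it does not bound the smoothness ratio. We now address both points with a different method.

### 5.1 An Inequality for Nonnegative Factorizations

Every set splits into a part that smoothing disperses and a core whose smoothed derivatives are controlled at every point.

**Lemma 3.** *Let $t>0$ and $0<\delta<1$. Every Borel set $X\subset\mathbb R^q$ is a disjoint union $X^\circ\cup X'$ such that $\|U_t1_{X'}\|_2^2\le2\delta\gamma(X)$ and, for all $p\ge1$ and all $z$,*

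$$\Big(\sum_{\alpha\subset[q],\,|\alpha|=p}\big(\partial^\alpha U_t1_{X^\circ}(z)\big)^2\Big)^{1/2}\le\delta^{-7/4}(3/t)^{p/2}\,U_{2t}1_{X^\circ}(z).\tag{2}$$

Now let $z\in\mathbb R^q$ and $y\in\mathbb R^D$ be independent standard Gaussian vectors. Fix distinct $p$-element sets $\alpha_1,\dots,\alpha_D\subset[q]$, and put

$$Z=\sum_{e=1}^Dz^{\alpha_e}y_e,\qquad\mathcal L=\sum_{e=1}^D\partial_z^{\alpha_e}\,\partial_{y_e}.$$

On functions of $(z,y)$, the semigroup acts in both variables.

**Theorem 3.** *Suppose that $S\in L^4$ has an $(N,1)$-factorization with $N\ge2$, and that $\mathcal L^2U_\tau S=0$ for all $\tau>0$. Then*

$$|\mathbb E[SZ]|\le C_p(\log N)^{(p-1)/2}\,\|S\|_4.$$

Hypercontractivity applied to each factor separately gives the exponent $(p+1)/2$. For $p=2$, that is the difference between $\exp(n^{1/3})$ and $\exp(n)$ in our applications.

*Proof Sketch.* We apply the signed operator $U_{2t}+\varepsilon\mathcal LU_t$ about $\log N$ times and then take the expectation. By (2), this operator maps a product of two cores to a mixture of nonnegative products. On the remaining pieces we postpone it and smooth instead, which shrinks their norm. A commutation identity allows about $\log N$ postponements. The resulting functional is therefore almost nonnegative on every term of the factorization. ∎

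### 5.2 Potentials with Gaussian Coefficients

Let $d\ge2$, and let $\mathcal R$ be a nonempty family of $d$-element subsets of $[n]$. For a fixed polynomial $f_0$ and independent standard Gaussians $y_e$, consider

$$f_y(x)=f_0(x)+\sum_{e\in\mathcal R}y_e\,x^e.\tag{3}$$

**Theorem 4.** *Fix an LP-based construction with $N\ge2$ inequalities. With probability at least $1-e^{-|\mathcal R|/64}$, every dcd $h$ that it offers for $f_y$ satisfies*

$$T(f_y,h)\ \ge\ \frac{c_d\,|\mathcal R|}{(\log N)^{(d-1)/2}}.$$

*For $d=2$, the same holds with the maximum in $T$ replaced by the value at $x=0$.*

**Remark.** When $f_0=0$, diagonal dominance gives the dcd $h=\frac{d-1}2\sum_e|y_e|\sum_{i\in e}x_i^2$, whose expected trace is $O_d(|\mathcal R|)$. An LP of polynomial size can improve on this formula only by a power of $\log n$.

### 5.3 Convergence of the CCCP

**Corollary 1.** *In (3), let $\mathcal R$ consist of all pairs and let $f_0=2\sqrt n\,|x|^2$. Fix an LP-based construction with $N\ge2$ inequalities. The following holds with probability $1-o(1)$ as $n\to\infty$.*

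*The potential $f_y$ is strongly convex with condition number at most $7$, so the CCCP with $h=0$ reaches its minimizer in one step. For every dcd offered by the construction, the Jacobian of the CCCP map at the minimizer has an eigenvalue at least $1-C\sqrt{(\log N)/n}$.*

## 6 OPTIMAL LP-BASED CONSTRUCTIONS

### 6.1 Block Diagonal Dominance

Let $f$ be a multilinear form of degree $d$, or any quadratic form when $d=2$. Partition $[n]$ into $b=\lceil n/m\rceil$ blocks of size at most $m\le n$. For each set $J$ of at most $d$ blocks, let $f_J$ collect the monomials that meet exactly those blocks. Let $r_J$ be the number of coordinates in them.

**Block-DD** seeks matrices $Q_J$ on these coordinates such that

$$Q_J\in K_{r_J},\qquad H_{f_J}(\sigma)+Q_J\in K_{r_J}\quad\text{for all }\sigma\in\{\pm1\}^{r_J}.$$

It offers $h=\frac12\sum_Jx^\top Q_Jx$.

**Theorem 5 (Block-DD).** *This is an LP-based construction with at most $2n^d20^{dm}$ inequalities.*

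*(a) For $d=2$, it has trace ratio $2b$ and smoothness ratio $2\sqrt b$.*

*(b) For (3) with $f_0=0$, it offers dcds with $\mathbb E\,T(f_y,h)\le C_d\,n^d/m^{(d-1)/2}$.*

### 6.2 The Tradeoff between Size and Quality

**Theorem 6.** *Fix $d\ge2$, let $n$ be sufficiently large, and let $n^{d+1}\le N\le2^n$. The best values achievable by LP-based constructions with at most $N$ inequalities are those in Table 1.*

Table 1: The price of linear programming. The last row concerns (3), with $f_0=0$ and all $d$-element cliques.

| Quantity | Best LP | Best dcd |
|---|---|---|
| Trace ratio ($d=2$) | $\Theta(n/\log N)$ | $1$ |
| Smoothness ratio ($d=2$) | $\Theta(\sqrt{n/\log N})$ | $1$ |
| Expected trace, degree $d$ | $\Theta_d\big(n^d/(\log N)^{(d-1)/2}\big)$ | $O_d(n^{(d+1)/2})$ |

### 6.3 Approximating the Positive Semidefinite Cone

Let $\mathcal D_n$ be the set of $n\times n$ PSD matrices of trace one. The Gaussian width of a bounded set $P$ is $w(P)=\mathbb E\sup_{X\in P}\langle W,X\rangle$, where $W$ is a standard Gaussian vector in the Euclidean space of symmetric matrices. Thus $w(\mathcal D_n)\le C\sqrt n$.

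**Theorem 7.** *Let $n,N\ge2$, and let $P$ be a bounded affine image of the feasible set of an $(N,k)$-system.*

*(a) If $X_0+\rho^{-1}(\mathcal D_n-X_0)\subset P\subset\mathcal D_n$ for some $X_0\in\mathcal D_n$ and $\rho\ge1$, then $k+\log N\ge cn/\rho$.*

*(b) If $k=1$ and $P$ contains $\sigma\sigma^\top/n$ for all $\sigma\in\{\pm1\}^n$, then $w(P)\ge cn/\sqrt{\log N}$. In particular, if $k=1$, $\mathcal D_n\subset P$ and $w(P)\le\rho\,w(\mathcal D_n)$, then $\log N\ge cn/\rho^2$.*

The order $n$ is optimal in both parts. By Lemma 2, the trace-one slice of $K_n$ satisfies (a) with $X_0=I/n$, $\rho=5/4$ and $N\le10^n$. Its dilation by $5/4$ about $I/n$ satisfies (b).

Part (b) also applies directly to MAP inference. On the complete-graph Ising model with Gaussian couplings, every LP relaxation with $N$ inequalities overestimates the expected optimum by a factor $\Omega(\sqrt{n/\log N})$.

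## 7 CONCLUSIONS

On dense models, the loss incurred by LP-based construction of dcds is unavoidable. Diagonal dominance is within logarithmic factors of the best polynomial-size LP, and a constant approximation ratio requires exponential size.

Two questions remain. Theorem 3 is proved only for $k=1$, and a version with $k+\log N$ in place of $\log N$ would extend Section 5 to small semidefinite blocks. Also, Theorem 4 is informative only when the average degree is large compared with $\log N$. It does not determine how well LPs perform on MRFs of bounded degree.

# APPENDIX

Appendix A compares our results with earlier work. Appendix B contains the proofs, in the order of the statements.

## A RELATED WORK

### A.1 Construction of DC Decompositions

Ahmadi and Hall (2018) construct dcds by linear, second-order cone and semidefinite programming, and prove that finding an optimal dcd of a quartic is NP-hard. Murti et al. (2024) treat polytopes. Our bounds are unconditional, and they hold already for quadratics, where the SDP is exact. Block-DD is a polyhedral version of the block factor-width-two cones of Zheng et al. (2023).

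### A.2 Approximations of the Positive Semidefinite Cone

Aubrun and Szarek (2017) show that $\exp(\Theta(n))$ vertices are needed to approximate the set of quantum states within a constant factor. Auxiliary variables can reduce such counts exponentially, so this does not bound the size of an LP.

Fawzi (2021) allows auxiliary variables. For constant $\rho$, he obtains the exponents $n^{1/2}$ and $n^{1/3}$ in the two settings of Theorem 7. Song and Parrilo (2023) extend these to blocks of order $k$, with exponents $\min\{n^{1/2},n/k\}$ and $\min\{n^{1/3},\sqrt{n/k}\}$. The use of hypercontractivity on the individual factors comes from these works. Klartag and Regev (2011) meet the same exponent $1/3$ in a related communication problem. The new ingredients here are the use of an imaginary correlation in Theorem 2 and the recursion in Theorem 3.

### A.3 Lower Bounds for Extended Formulations

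Braun et al. (2015) show that some spectrahedra have no small polyhedral approximation, and Braverman and Moitra (2013) sharpen the underlying disjointness bound. For $\mathcal D_n$, that bound is fully exponential only at dilation $1+O(1/n)$.

Chan et al. (2016) and Kothari et al. (2017) transfer Sherali–Adams lower bounds to general LPs, the latter obtaining size $\exp(n^{\Omega(1)})$. We share their strategy of finding a signed functional that is almost nonnegative on large rectangles. Kothari and Lin (2026) and the preprint arXiv:2612.35578 give nearly exponential or exponential bounds for linear and semidefinite formulations of combinatorial problems. Our quadratic instances have small exact SDPs, so our bounds separate the two kinds of formulation.

## B PROOFS OF THE MAIN RESULTS

Whenever we select feasible points, multipliers or conic coefficients, the admissible choices form a semialgebraic family. We take a semialgebraic selection, which is Borel.

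### Proof of Lemma 1

Restrict the variable to the affine hull of the feasible set. Restrict each $L_j$ to the sum of the ranges of the feasible matrices $L_j(a)$. The feasible set is unchanged, and a suitable average of finitely many feasible points is now strictly feasible. Conic duality gives $F_0(z)\ge0$ and $F_j(z)\succeq0$ such that

$$\ell_z(a)=F_0(z)+\sum_{j=1}^N\operatorname{Tr}\big(F_j(z)L_j(a)\big)$$

for all feasible $a$. Substitute $a=a_y$. ∎

### Proof of Lemma 2

The number of generators is at most

$$\sum_{z\in\mathbb Z^r}e^{(4r-|z|^2)/8}\le\big(e^{1/2}(1+\sqrt{8\pi})\big)^r\le10^r.$$

For a unit vector $v$, round the coordinates of $\sqrt r\,v$ to adjacent integers, independently and without bias. The result $z$ satisfies $|z|\le2\sqrt r$ and $\mathbb Ezz^\top=rvv^\top+\Delta$, where $\Delta$ is diagonal with entries in $[0,1/4]$. Since $K_r$ contains all nonnegative diagonal matrices, it contains $vv^\top+I/(4r)$. Apply this to a spectral decomposition of $B$. ∎

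### Proof of Theorem 2

Put $\eta^2=1/\log(10^kN)<1$ and $s=1+\eta^2$.

**Step 1: The functional.** Let $\chi_\beta$ be the orthonormal Hermite polynomials on $\mathbb R^n$. For a finite sum $H$ of products of $L^2$ functions, define

$$\mathcal B(H)=\sum_\beta(\mathrm i\eta)^{|\beta|}\,\mathbb E\big[H(u,y)\chi_\beta(u)\chi_\beta(y)\big].$$

Theorem 1(b) and Hölder's inequality give $|\mathcal B(F\otimes G)|\le\|F\otimes G\|_s$. For nonnegative functions $H_1,\dots,H_J$, we also have

$$\sum_j\|H_j\|_s\le J^{1-1/s}\Big(\sum_j\|H_j\|_s^s\Big)^{1/s}\le J^{\eta^2}\Big\|\sum_jH_j\Big\|_s.\tag{4}$$

**Step 2: One block.** Let $H=\operatorname{Tr}(F(u)G(y))\in L^2$, with PSD factors of order $r\le k$. We claim that

$$|\mathcal B(H)|\le\tfrac32\,10^{k\eta^2}\|H\|_s.\tag{5}$$

If either factor annihilates a fixed nonzero vector almost everywhere, compress both to its orthogonal complement. Repeating this, we may assume that neither does, unless $H=0$. Then finitely many points $y$ with $H(\cdot,y)\in L^2$ have $\sum G(y)\succ0$. Hence $\operatorname{Tr}F\in L^2$, and likewise $\operatorname{Tr}G\in L^2$. Moreover, $\mathbb EF\succ0$.

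We use the normalization of Lewis (1978). Since $\mathbb EF\succ0$, the quantity $\mathbb E(\operatorname{Tr}XF)^s$ has a minimizer among matrices $X\succ0$ with $\det X=1$. Replace $F$ by $X^{1/2}FX^{1/2}$ and $G$ by $X^{-1/2}GX^{-1/2}$. The first-order condition becomes

$$\mathbb E\big[(\operatorname{Tr}F)^{s-1}F\big]=\|\operatorname{Tr}F\|_s^s\,I/r.$$

Pairing with $G(y)$ and applying Hölder's inequality gives $\|\operatorname{Tr}F\|_s\operatorname{Tr}G(y)/r\le\|H(\cdot,y)\|_s$. Thus $H'=\operatorname{Tr}F\otimes\operatorname{Tr}G/(4r)$ satisfies $\|H'\|_s\le\|H\|_s/4$.

By Lemma 2 applied to $F(u)$, the function $H+H'$ is a sum of at most $10^k$ nonnegative products $\lambda_z(u)\cdot z^\top G(y)z$. Step 1 now gives

$$|\mathcal B(H)|\le10^{k\eta^2}\|H+H'\|_s+\|H'\|_s,$$

which proves (5).

**Step 3: Evaluation.** Let $S=u^\top P_yu$. Diagonalizing $P_y$ gives $\|S(\cdot,y)\|_2\le\sqrt3\,\rho|y|^2$. Since $\mathbb E|y|^4\le3n^2$, we have $\|S\|_s\le\|S\|_2\le3\rho n$. By (4) and (5),

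$$|\mathcal B(S)|\le\tfrac32(10^kN)^{\eta^2}\cdot3\rho n\le13\rho n.$$

On the other hand, $S$ is a quadratic form in $u$, so only degrees $0$ and $2$ contribute to $\mathcal B(S)$. We have

$$\sum_{|\beta|=2}\chi_\beta(u)\chi_\beta(y)=\tfrac12\langle uu^\top-I,\,yy^\top-I\rangle,\qquad\mathbb E_u\big[S\,(uu^\top-I)\big]=2P_y.$$

Since $y^\top P_yy\ge|y|^4$, it follows that

$$-\mathcal B(S)=\eta^2\,\mathbb E[y^\top P_yy]-(1+\eta^2)\,\mathbb E\operatorname{Tr}P_y\ge\eta^2n^2-2\rho n.$$

Hence $\eta^2n\le15\rho$, which is the first assertion.

Finally, consider a construction with trace ratio $\rho$. For $f=\frac12\langle y,x\rangle^2$, select an offered $h$ with $T(f,h)\le\rho|y|^2$, and put $P_y=H_{f+h}(0)$. Then $P_y\succeq yy^\top$ and $\operatorname{Tr}P_y\le\rho|y|^2$. The linear functions $u^\top H_{f+h}(0)u$ are nonnegative on the feasible set, so Lemma 1 supplies an $(N+1,k)$-factorization. ∎

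### Proof of Lemma 3

We use the peeling procedure that defines the core of a graph. Set

$$X_0=X,\qquad X_{i+1}=\{z\in X_i:U_t1_{X_i}(z)\ge\delta\},\qquad X^\circ=\bigcap_iX_i.$$

By dominated convergence, $U_t1_{X^\circ}\ge\delta$ on $X^\circ$. The remainder $X'$ is the union of the sets $R_i=X_i\setminus X_{i+1}$, and $R_j\subset X_i$ for $j\ge i$. As $U_t$ is self-adjoint with spectrum in $[0,1]$,

$$\|U_t1_{X'}\|_2^2\le\langle1_{X'},U_t1_{X'}\rangle\le2\sum_i\langle1_{R_i},U_t1_{X_i}\rangle\le2\delta\gamma(X).$$

Now fix $z$, and take two successive Ornstein–Uhlenbeck steps of duration $t$ from it. The resulting points are

$$z_1=e^{-t}z+\sqrt{1-e^{-2t}}\,\xi,\qquad z_2=e^{-2t}z+\sqrt{1-e^{-4t}}\,\zeta,$$

where $\xi,\zeta$ are standard Gaussian with correlation $e^{-t}/\sqrt{1+e^{-2t}}\le3/4$. Put $a_j=\mathbb P[z_j\in X^\circ]=U_{jt}1_{X^\circ}(z)$. The core property and Theorem 1(a) give

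$$\delta a_1\le\mathbb P[z_1\in X^\circ,\ z_2\in X^\circ]\le(a_1a_2)^{4/7}.$$

Thus $a_1^{3/4}\le\delta^{-7/4}a_2$. For any unit vector $(c_\alpha)$, equation (1), Hölder's inequality and Theorem 1(a) give

$$\Big|\sum_\alpha c_\alpha\partial^\alpha U_t1_{X^\circ}(z)\Big|\le t^{-p/2}a_1^{3/4}\Big\|\sum_\alpha c_\alpha\xi^\alpha\Big\|_4\le(3/t)^{p/2}\delta^{-7/4}a_2.$$

This proves (2). ∎

### Proof of Theorem 3

Fix the absolute constant $\delta\in(0,1)$ for which $\theta=16(2\delta)^{1/4}$ equals $1/(180e)$. Put

$$m=\lceil\log N\rceil,\qquad t=1/m,\qquad\lambda=e^{(p+1)t},\qquad\varepsilon_1=\delta^{7/2}(t/3)^{(p+1)/2}.$$

**Step 1: The functional.** By (1), $\Pi_\varepsilon=U_{2t}+\varepsilon\mathcal LU_t$ is a bounded operator on $L^2$. For integers $i\ge0$, define the bounded linear functional

$$\Lambda_{i,\varepsilon}(H)=\mathbb E[\Pi_\varepsilon^iH].$$

The operator $\mathcal L$ lowers Hermite degree by $p+1$, so $U_t\Pi_\varepsilon=\Pi_{\lambda\varepsilon}U_t$. Since $U_t$ preserves expectations, we have two identities for $i\ge1$:

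$$\Lambda_{i,\varepsilon}(H)=\Lambda_{i-1,\varepsilon}(\Pi_\varepsilon H),\qquad\Lambda_{i,\varepsilon}(H)=\Lambda_{i,\lambda\varepsilon}(U_tH).\tag{6}$$

Equation (1) and Bessel's inequality give $\sum_e\|\partial^{\alpha_e}U_tF\|_2^2\le t^{-p}\|F\|_2^2$ and $\sum_e\|\partial_{y_e}U_tG\|_2^2\le t^{-1}\|G\|_2^2$. Suppose that $|\varepsilon|\le\varepsilon_1$. By Cauchy–Schwarz, $\Pi_\varepsilon(F\otimes G)$ is then a finite sum of products whose $L^2$ norms add up to at most $2\|F\|_2\|G\|_2$. Iterating,

$$|\Lambda_{i,\varepsilon}(F\otimes G)|\le2^i\|F\|_2\|G\|_2.\tag{7}$$

**Step 2: From sets to functions.** Let $\omega(i,\varepsilon)$ be the least nonnegative number such that, for all Borel sets $X,Y$,

$$\Lambda_{i,\varepsilon}(1_X\otimes1_Y)\ge-\omega(i,\varepsilon)\sqrt{\gamma(X)\gamma(Y)}.$$

For $F\ge0$, put $\nu(F)=\int_0^\infty\gamma(F>\tau)^{1/2}\,d\tau$. This quantity is monotone and positively homogeneous. Writing $F$ and $G$ as integrals of the indicators of their level sets gives

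$$\Lambda_{i,\varepsilon}(F\otimes G)\ge-\omega(i,\varepsilon)\,\nu(F)\,\nu(G)\tag{8}$$

whenever $F,G\ge0$ and $\nu(F),\nu(G)<\infty$. Markov's inequality gives $\nu(F)\le2\|F\|_4$. For $0\le F\le1$, it also gives

$$\nu(F)\le2(\mathbb EF)^{1/2},\qquad\nu(F)\le4(\mathbb EF\cdot\mathbb EF^2)^{1/4}.\tag{9}$$

**Step 3: A product of two cores.** Let $i\ge1$ and $|\varepsilon|\le\varepsilon_1$. Split $X$ and $Y$ by Lemma 3. We claim that

$$\Lambda_{i,\varepsilon}(1_{X^\circ}\otimes1_{Y^\circ})\ge-45\,\omega(i-1,\varepsilon)\sqrt{\gamma(X)\gamma(Y)}.\tag{10}$$

We may assume that both cores have positive measure. Put $F=U_{2t}1_{X^\circ}$ and $G=U_{2t}1_{Y^\circ}$. Apply (2) with order $p$ to $X^\circ$ and with order $1$ to $Y^\circ$. By the choice of $\varepsilon_1$,

$$\Pi_\varepsilon(1_{X^\circ}\otimes1_{Y^\circ})(z,y)=F(z)G(y)\big(1+\langle\varphi(z),\psi(y)\rangle\big),$$

where $\varphi$ and $\psi$ take values in the unit ball of $\mathbb R^D$.

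Let $W\in\mathbb R^D$ be a further standard Gaussian vector. Then

$$1+\langle\varphi,\psi\rangle=(1-|\psi|)+\sqrt{2\pi}\;\mathbb E_W\Big[\big(1+|\varphi|\operatorname{sgn}\langle W,\varphi\rangle\big)\,\langle W,\psi\rangle_+\Big].\tag{11}$$

Indeed, $\sqrt{2\pi}\,\mathbb E\langle W,\psi\rangle_+=|\psi|$ and $\sqrt{2\pi}\,\mathbb E\big[|\varphi|\operatorname{sgn}\langle W,\varphi\rangle\,\langle W,\psi\rangle_+\big]=\langle\varphi,\psi\rangle$. The right side of (11) is a positive mixture of products of nonnegative functions of $z$ and of $y$. The factor that depends on $z$ is at most $2$.

Put $V=G(y)\langle W,\psi(y)\rangle_+$. Jointly over $W$ and $y$, we have $\mathbb EV\le\gamma(Y)$ and $\mathbb EV^4\le3\gamma(Y)$. Jensen's and Markov's inequalities give

$$\mathbb E_W\,\nu(V)\le\sqrt{\gamma(Y)}\Big(\int_0^1\tau^{-1/2}d\tau+\int_1^\infty\sqrt3\,\tau^{-2}d\tau\Big)\le4\sqrt{\gamma(Y)}.$$

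By (9), $\nu(F)\le2\sqrt{\gamma(X)}$ and $\nu(G)\le2\sqrt{\gamma(Y)}$. Now use the first identity in (6), and apply (8) to each product in the mixture. This proves (10), because $4+16\sqrt{2\pi}<45$.

**Step 4: The recursion.** Write

$$1_X\otimes1_Y=1_{X^\circ}\otimes1_{Y^\circ}+1_{X'}\otimes1_Y+1_{X^\circ}\otimes1_{Y'}.$$

For the last two terms, use the second identity in (6), followed by (8). Lemma 3 and (9) give

$$\nu(U_t1_{X'})\,\nu(U_t1_Y)\le8(2\delta)^{1/4}\sqrt{\gamma(X)\gamma(Y)},$$

and the same bound holds for the third term. Together with (10), this yields

$$\omega(i,\varepsilon)\le45\,\omega(i-1,\varepsilon)+\theta\,\omega(i,\lambda\varepsilon)\qquad(i\ge1,\ |\varepsilon|\le\varepsilon_1).$$

We deduce, by induction on $i+j$, that

$$\omega(i,\varepsilon)\le90^i(2\theta)^j\qquad\text{whenever }|\varepsilon|\le\varepsilon_1\lambda^{-j}.$$

For $i=0$, the functional is an expectation and $\omega=0$. For $j=0$, use (7). Otherwise, each term of the recursion is at most half of the claimed bound.

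Take $i=j=m$, and let $\varepsilon_0=\varepsilon_1\lambda^{-m}=c_p\,m^{-(p+1)/2}$. We obtain $\omega(m,\pm\varepsilon_0)\le e^{-m}\le1/N$.

**Step 5: Evaluation.** Write $S=\sum_jF_j\otimes G_j$, discarding terms that vanish almost everywhere. Each term lies between $0$ and $S$, so $\|F_j\|_4\|G_j\|_4\le\|S\|_4$. By (8),

$$\Lambda_{m,\pm\varepsilon_0}(S)\ge-4\|S\|_4.$$

Next, expand $\Pi_\varepsilon^mS$. By commuting the semigroup past $\mathcal L$, a term with $j\ge2$ copies of $\mathcal L$ is a multiple of $\mathcal L^jU_\tau S$ for some $\tau>0$. It therefore vanishes. Integration by parts gives $\mathbb E[\mathcal LU_\tau S]=e^{-(p+1)\tau}\mathbb E[SZ]$. Hence

$$\Lambda_{m,\varepsilon}(S)=\mathbb ES+\varepsilon\kappa\,\mathbb E[SZ],\qquad\kappa=\sum_{l=1}^me^{-(p+1)(2l-1)t}\ge me^{-2(p+1)}.$$

Using both signs of $\varepsilon_0$, we conclude that

$$|\mathbb E[SZ]|\le\frac{5\|S\|_4}{\varepsilon_0\kappa}\le C_p\,m^{(p-1)/2}\|S\|_4.\qquad∎$$

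### Proof of Theorem 4

Put $D=|\mathcal R|$ and fix $T_0>0$. Let $\Omega$ be the set of $y$ for which the construction offers a dcd with $T(f_y,h)\le T_0$. It suffices to show that $\gamma(\Omega)>e^{-D/64}$ forces $T_0\ge c_dD/(\log N)^{(d-1)/2}$.

Theorem 1(c) and Jensen's inequality give $\mathbb E\operatorname{dist}(y,\Omega)^2\le D/16$. Select $y'=y'(y)\in\Omega$ with $|y-y'|\le\operatorname{dist}(y,\Omega)+1/4$. Then $\mathbb E|y-y'|^2\le D/4$, so $\mathbb E\langle y,y'\rangle\ge D/2$. Select an offered dcd $h$ of $f_{y'}$ with trace at most $T_0$, and let $g=f_{y'}+h$.

Let $z=(u,\xi)\in\mathbb R^{2n}$, and define

$$S_g(z,y)=u^\top H_g(\operatorname{sgn}\xi)\,u,\qquad S_h(z,y)=u^\top H_h(\operatorname{sgn}\xi)\,u.$$

Both have $(N+1,1)$-factorizations by Lemma 1. The Hessians are PSD with trace at most $T_0$, so both functions have $L^4$ norm at most $T_0\|u_1^2\|_4\le4T_0$.

For $e=\{i_1<\dots<i_d\}\in\mathcal R$, choose $\alpha_e$ so that $z^{\alpha_e}=u_{i_1}u_{i_2}\xi_{i_3}\cdots\xi_{i_d}$. Every term of $\mathcal L^2$ contains four derivatives in $u$, while $U_\tau S_g$ and $U_\tau S_h$ have degree at most two in $u$. Thus Theorem 3 applies to both, with $p=d$.

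The difference $S_g-S_h$ equals

$$u^\top H_{f_0}(\operatorname{sgn}\xi)\,u+2\sum_{e\in\mathcal R}y'_e\sum_{\{i,j\}\subset e}u_iu_j\prod_{l\in e\setminus\{i,j\}}\operatorname{sgn}\xi_l.$$

The first term does not depend on $y$, so it is orthogonal to $Z$. In the second, parity leaves exactly one monomial that correlates with each $z^{\alpha_e}$. Therefore

$$\mathbb E[(S_g-S_h)Z]=2(2/\pi)^{(d-2)/2}\,\mathbb E\langle y,y'\rangle\ge(2/\pi)^{(d-2)/2}D.$$

Theorem 3 bounds the left side by $C_d(\log N)^{(d-1)/2}T_0$, as required. For $d=2$, repeat the argument with $0$ in place of $\operatorname{sgn}\xi$. ∎

### Proof of Corollary 1

The Hessian of $f_y$ is $B=4\sqrt n\,I+A$, where $A$ has zero diagonal and entries $y_{ij}$ elsewhere. The standard norm bound for Gaussian matrices gives $\|A\|\le3\sqrt n$ with probability $1-o(1)$. On that event, $\sqrt n\,I\preceq B\preceq7\sqrt n\,I$, and the minimizer is $0$.

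Assume also the conclusion of Theorem 4 at $x=0$. For an offered $h$, put $Q=H_h(0)$. Then $\operatorname{Tr}(B+2Q)\ge cn^2/\sqrt{\log N}$. Hence some unit vector $v$ satisfies $v^\top(B+Q)v\ge cn/(2\sqrt{\log N})$.

The function $g$ is strongly convex, and $\nabla g(0)=\nabla h(0)$. Near $0$, the CCCP map is therefore $(\nabla g)^{-1}\circ\nabla h$. Its Jacobian at $0$ is $(B+Q)^{-1}Q$, as in Salakhutdinov et al. (2003). The largest eigenvalue of this matrix is at least

$$1-\frac{v^\top Bv}{v^\top(B+Q)v}\ge1-C\sqrt{\frac{\log N}{n}}.\qquad∎$$

### Proof of Theorem 5

The matrix $H_{f_J}(x)$ is affine in each coordinate of $x$. On the cube, it is a convex combination of its values at the vertices, so every offered $h$ is a dcd. Each cone membership uses at most $10^{dm}$ nonnegative coefficients. There are at most $b^d(2^{dm}+1)$ memberships, which gives the size bound.

**Part (a).** Put $A=H_f$ and $A_J=H_{f_J}$. By Lemma 2, the choice

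$$Q_J=(A_J)_-+\frac{\|A_J\|_*}{4r_J}\,I$$

is feasible. Let $A^{ij}$ be the submatrix of $A$ on blocks $i$ and $j$, let $n_i$ be the size of block $i$, and put $R_i=\sum_j\big(A^{ij}(A^{ij})^\top\big)^{1/2}$.

The matrix $H_g+H_h=\sum_J(A_J+2Q_J)$ is block diagonal. Its $i$th block is at most $R_i+(\operatorname{Tr}R_i/n_i)I$ in the PSD order. Hence

$$T(f,h)\le2\sum_{i,j}\|A^{ij}\|_*,\qquad M(f,h)\le2\max_i\|R_i\|.$$

For $A=vv^\top$, with $v$ split into blocks $v^i$, we have $\sum_{i,j}\|A^{ij}\|_*=(\sum_i|v^i|)^2\le b|v|^2$. A spectral decomposition and the triangle inequality give $T(f,h)\le2b\|A\|_*$ in general.

For a unit vector $v$ supported on block $i$, Cauchy–Schwarz gives

$$v^\top R_iv\le\sum_j|(A^{ij})^\top v|\le\sqrt b\,\|A\|.$$

Thus $M(f,h)\le2\sqrt b\,\|A\|$.

**Part (b).** Let $\mu_J=\max_\sigma\|H_{f_J}(\sigma)\|$. By Lemma 2, $Q_J=2\mu_JI$ is feasible. Since $H_f$ has zero diagonal, this choice gives $T(f,h)=4\sum_Jr_J\mu_J$.

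Write $r=r_J$. For a vertex $\sigma$ and a unit vector $v$, the variable $v^\top H_{f_J}(\sigma)v$ is a centered Gaussian. Its variance is at most

$$4\binom d2\sum_e\sum_{\{i,j\}\subset e}v_i^2v_j^2\le d^2r^{d-2},$$

where $e$ ranges over the cliques of $f_J$. Take the maximum over the $2^r$ vertices and a $1/4$-net of the sphere with at most $9^r$ points. The Gaussian maximal inequality gives $\mathbb E\mu_J\le C_d\,r^{(d-1)/2}$. Therefore

$$\mathbb E\,T(f,h)\le C_d\,b^dm^{(d+1)/2}\le C'_d\,n^d/m^{(d-1)/2}.\qquad∎$$

### Proof of Theorem 6

For the upper bounds, use Theorem 5 with the largest $m$ such that $2n^d20^{dm}\le N$. In the stated range, $1\le m\le n$ and $m\ge c_d\log N$. Taking $m=n$ instead gives the bound on the best dcd in the last row.

The lower bounds in the first and last rows follow from Theorems 2 and 4. For the second row, apply Theorem 4 with $f_0=0$ and all pairs. With positive probability, $\|H_{f_y}\|\le3\sqrt n$ and every offered dcd satisfies $M\ge T/n\ge cn/\sqrt{\log N}$. ∎

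### Proof of Theorem 7

**Part (a).** Put $P_y=yy^\top+(\rho-1)|y|^2X_0$. For $y\ne0$, the matrix $P_y/(\rho|y|^2)$ lies in $P$. The functions $X\mapsto u^\top Xu$ are nonnegative on $P$. Lemma 1, followed by multiplication by $\rho|y|^2$, gives an $(N+1,k)$-factorization of $u^\top P_yu$. Apply Theorem 2.

**Part (b).** For $y=(y_{ij})_{i<j}$, let $\phi(y)=\max_{X\in P}\sum_{i<j}y_{ij}X_{ij}$. Averaging out the diagonal Gaussian coordinates and using Jensen's inequality gives $w(P)\ge\sqrt2\,\mathbb E\phi$.

By Lemma 1, with the two variables interchanged, the function

$$S(z,y)=\phi(y)-\frac1n\sum_{i<j}y_{ij}\operatorname{sgn}z_i\operatorname{sgn}z_j$$

has an $(N+1,1)$-factorization. Here we take $\operatorname{sgn}0=1$.

Use $p=2$ and $\alpha_{ij}=\{i,j\}$. The first term of $S$ does not depend on $z$, and the second is linear in $y$. Hence $\mathcal L^2U_\tau S=0$. Moreover,

$$|\mathbb E[SZ]|=\frac1n\binom n2\frac2\pi=\frac{n-1}\pi.$$

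Finally, $0\le S\le\phi(y)+\phi(-y)$, and the right side is a seminorm in $y$. The $L^4$ norm of a seminorm of a Gaussian vector is at most an absolute constant times its mean (Ledoux and Talagrand, 1991, Chapter 3). Thus $\|S\|_4\le Cw(P)$. Theorem 3 gives $n-1\le C\sqrt{\log N}\,w(P)$, which proves the first claim. The second follows from $w(\mathcal D_n)\le C\sqrt n$. ∎
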